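# When does scoring by the middlemost deter a partisan judge? Longer bouts and larger panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann and Singleton propose deciding boxing bouts by a majority of rounds instead of a majority of scorecards. Their proposition that this better deters a partisan judge covers three rounds and three judges. This paper extends it within their model of one partisan judge and independent errors. For every odd number of rounds $N\ge3$, every odd panel of at least three judges and every noise level, the reform multiplies the largest bias compatible with fair scoring by at least $\max\{1.58,\sqrt{(N+1)/3}\}$. It also raises that bias for even $N\ge4$ with at most $N+1$ judges. Their scoreline-by-scoreline comparison has limits. With three judges and ten or twelve rounds, it holds at every noise level exactly when the judge sees the favoured boxer one, two or three rounds short of victory. For long bouts and each fixed panel, the boundary is found with its sharp constant.

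## 1. Introduction

Disputed decisions have repeatedly prompted calls to change how boxing is scored. Under the current *majority judges rule*, a boxer wins by carrying most of the scorecards. Under the *majority rounds rule*, also called consensus scoring, the panel's majority settles each round, and a boxer wins by taking most of the rounds. A task force of US attorneys general asked regulators to consider the second rule after the Lewis–Holyfield bout of March 1999 (see Berthet, 2024).

Baumann and Singleton (2024) give an incentive argument for it. Their partisan judge weighs a favourite's victory against the backlash from wrongly scored rounds, and scores fairly only if the bias is below a critical value. Their Proposition 1 states that this value is higher under majority rounds rule when the favourite trails in a three-round bout with three judges. They study longer bouts and larger panels by simulation. I know of no proof for those formats.

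This paper gives three results. The first concerns the bias at which a judge begins to cheat at *some* scoreline. Majority rounds rule raises it by a factor of order at least $\sqrt N$, for any odd panel of three or more when $N$ is odd, and for such panels of at most $N+1$ judges when $N$ is even. The second settles the comparison at *each* scoreline for three-round bouts with any such panel, and for ten- and twelve-round bouts with three judges. The third locates the deficit at which the comparison stops holding for all noise levels in long bouts. It is about $\log_{3/2}(N/\log N)$ rounds with three judges and about $1.06\,N^{1/3}(\log N)^{2/3}$ with five.

That the two orders of aggregation can disagree is the Ostrogorski paradox of social choice (Rae and Daudt, 1976). Berthet (2024) measures how often they disagree in mixed martial arts, holding the judges' scores fixed. Comparing voting rules by the largest gain from misreporting is in the spirit of Carroll (2013). The probabilistic tools used here are standard: orthogonal expansions and random restrictions of Boolean functions (O'Donnell, 2014), exponential tilting of Bernoulli sums (see Pitman, 1997), and Darroch's (1964) theorem on their modes.

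Section 2 sets out the model. Section 3 states and discusses the results, with sketches of the proofs. The Appendix contains the full proofs.

## 2. The Model

The model is Baumann and Singleton's, with $N\ge3$ rounds and $J=2m+1\ge3$ judges. The true round winners $\tau=(\tau_1,\dots,\tau_N)$ are independent, and each is Blue or Red with equal probability. Each judge receives a signal of each round, which is wrong with probability $\alpha\in(0,\frac12)$, independently of everything else.

There are $2m$ **fair** judges, who report their signals. The **partisan** judge sees all $N$ of their own signals and then completes a card. Their utility is

$$S\,\mathbf 1_{\text{Blue wins}}-\frac1N\,\#\{\text{rounds scored differently from }\tau\}.$$

Let $h=\lfloor N/2\rfloor+1$, and call a card Blue if it gives Blue at least $h$ rounds. Under majority judges rule (Jgs), Blue wins if at least $m+1$ cards are Blue. Under majority rounds rule (Rds), Blue wins if at least $h$ rounds are each awarded to Blue by at least $m+1$ judges. A draw is worth nothing to the partisan.

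Suppose the partisan sees $b$ rounds for Blue and $r=N-b$ for Red. Call $k=h-b$ the **deficit**, so that $r-b\in\{2k-2,2k-1\}$. The critical value $\hat S(k)$ is the supremum of the $S$ for which fair scoring is optimal at these signals. Fair scoring is optimal at all signals exactly when $S\le S^*=\min_k\hat S(k)$, where the minimum includes $k\le0$.

A deficit $k\in\{1,\dots,h\}$ is **protected** if $\hat S_{\rm Rds}(k)>\hat S_{\rm Jgs}(k)$ for every $\alpha\in(0,\frac12)$. It is **exposed** if the opposite strict inequality holds for some $\alpha$.

Baumann and Singleton's proposition says that both deficits are protected when $N=J=3$. Their statement mentions the true results, but their critical values and proof condition on the partisan's signals, as here.

## 3. Analysis, Results, and Discussion

Probabilities are conditional on the partisan's signals unless stated otherwise, and binomial variables in one expression are independent. Put

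$$\beta=\alpha(1-\alpha),\qquad \omega=\binom{2m}{m}\beta^m .$$

Thus $\omega$ is the probability that the fair judges split evenly on a round. Each departure from a signal costs the partisan $(1-2\alpha)/N$ in expectation. Both rules are monotone, so the only useful departure is to *gift* Blue a round seen for Red.

Under majority judges rule, the only useful number of gifts is $k$, and they matter when exactly $m$ fair cards are Blue. Let $c(\tau)$ be the probability that a fair card is Blue given $\tau$. The gifts then raise Blue's chance of winning by $\omega A$, where

$$A=E[\ell^m],\qquad \ell=c(\tau)(1-c(\tau))/\beta .$$

Under majority rounds rule, let $p$ be the probability that at least $m+1$ fair judges disagree with the partisan's signal in a round, and let $q=p+\omega$. After $d$ gifts Blue takes $b+D_d$ rounds, where

$$D_d=\mathrm{Bin}(d,q)+\mathrm{Bin}(r-d,p)-\mathrm{Bin}(b,p).$$

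Blue wins with probability $w_d=\Pr(D_d\ge k)$. One more gift adds $w_{d+1}-w_d=\omega t_d$, where

$$t_d=\Pr\big(\mathrm{Bin}(d,q)+\mathrm{Bin}(r-d-1,p)-\mathrm{Bin}(b,p)=k-1\big).$$

The best gain per gift is therefore $\omega T$, with $T=\max_{1\le d\le r}(t_0+\dots+t_{d-1})/d$. Hence

$$\hat S_{\rm Jgs}(k)=\frac{(1-2\alpha)k}{N\omega A},\qquad \hat S_{\rm Rds}(k)=\frac{1-2\alpha}{N\omega T},\qquad \frac{\hat S_{\rm Rds}(k)}{\hat S_{\rm Jgs}(k)}=\frac{A}{kT}.\tag{1}$$

The first formula needs $k\ge1$ and the second needs $r\ge1$. Otherwise the corresponding critical value is infinite.

**Proposition 1.** *The following hold for every $\alpha\in(0,\frac12)$.*

*(a) If $N$ is odd, then for every odd $J\ge3$,*

$$\frac{S^*_{\rm Rds}}{S^*_{\rm Jgs}}\ge\max\left\{\frac{9-\sqrt{34}}2,\ \sqrt{\frac{N+1}3}\right\}.$$

*The constant $(9-\sqrt{34})/2=1.584\ldots$ is attained for $N=J=3$ and a suitable $\alpha$.*

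*(b) If $N$ is even and $J\le N+1$, then $S^*_{\rm Rds}/S^*_{\rm Jgs}>\max\{1,(N-1)/\sqrt{6N+2}\}$.*

*In both cases, deficit $1$ is protected.*

*Sketch of Proof:* A correlation inequality shows that, at deficit $1$, the fair cards split at least about as often as the fair judges split on one round. Under majority rounds rule, a gift also needs the other rounds to leave Blue exactly one short, which is unlikely in a long bout with noisy signals. See Appendix B.

At Baumann and Singleton's benchmark of $N=12$, $J=3$ and $\alpha=0.1$, Lemma 1 below gives $S^*_{\rm Rds}>2.2\,S^*_{\rm Jgs}$. Some limit on $J$ is necessary in part (b). Drawn cards make an even split of a very large panel rare, and Appendix B shows that the ranking can then reverse.

The next result turns to larger deficits.

**Proposition 2.**

*(a) If $N=3$, both deficits are protected for every odd $J\ge3$.*

*(b) If $J=3$, a deficit $k$ is exposed whenever $k(3/2)^k\ge2r$. In particular, every $N\ge4$ has an exposed deficit.*

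*(c) If $J=3$ and $N\in\{10,12\}$, deficits $1,2,3$ are protected and all larger deficits are exposed.*

*Sketch of Proof:* Part (a) reduces to the three-judge split probability by convexity. Part (b) compares leading terms as $\alpha\to0$ when the partisan gifts every available round. Part (c) compares the coefficients of two polynomials. See Appendix C.

Part (a) includes the format of three rounds and five judges used in Olympic boxing. It also repairs a step in the original proof. Table A1 of Baumann and Singleton treats the fair cards as independent given the partisan's signals, whereas they are independent only given $\tau$. This overstates the split probability by $2\,\mathrm{Var}\,c(\tau)$ and so understates $\hat S_{\rm Jgs}$. Their conclusion survives the correction.

Part (c) says that, among twelve-round cards on which Blue does not lead, the reform is the stronger deterrent at every noise level exactly when the partisan sees Blue win four, five or six rounds.

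The last result locates the boundary in long bouts. For $m\ge2$, define

$$\Gamma=\max_{0<\delta\le1}\delta^{-1/m}\Big[\frac m{m+1}-(1-\delta)^2\Big],\qquad K=\left(\frac{2m\,N^{1-1/m}\log N}{(2m-1)\,\Gamma\binom{2m-1}{m}^{1/m}}\right)^{m/(2m-1)}.$$

**Proposition 3.** *Fix $J=2m+1$ and $\varepsilon\in(0,1)$. The following hold for all sufficiently large $N$, odd or even.*

*(a) If $J=3$, every deficit with $k(3/2)^k\le(1-\varepsilon)N$ is protected, and every deficit with $k(3/2)^k\ge(1+\varepsilon)N$ is exposed.*

*(b) If $J\ge5$, every deficit $k\le(1-\varepsilon)K$ is protected, and every deficit $k\ge(1+\varepsilon)K$ is exposed.*

*Sketch of Proof:* With three judges, a gifted round goes to Blue with probability $3\beta$. A given fair judge awards that round to Blue with probability $2\beta$. Over $k$ rounds this produces the factor $(3/2)^k$, and no noise level does asymptotically better for the partisan. With larger panels, the boundary comes from comparing two Gaussian tail exponents. See Appendix D.

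Moving from three judges to five thus widens the protected range from order $\log N$ to $K\approx1.06\,N^{1/3}(\log N)^{2/3}$. Like the original proposition, these results concern the bias at which misreporting begins. They do not rank the frequency of wrong verdicts once the judge cheats under both rules.

# Appendix

## Appendix A. Preliminary bounds

Let $C=E\,c(\tau)$ be the probability that a given fair card is Blue. Put

$$n=\lceil N/2\rceil,\qquad u=4\beta(1-\beta),\qquad v=8\beta(1-2\beta),\qquad \Lambda=4C(1-C)/v .$$

For $s>0$ and $y\in[0,1]$, define

$$\Phi_s(y)=\frac1\pi\int_0^\pi(1-y\sin^2\phi)^s\,d\phi\ \le\ \frac1\pi\int_0^\pi\frac{d\phi}{1+sy\sin^2\phi}=(1+sy)^{-1/2}.\tag{A.1}$$

This function decreases in $s$ and in $y$. Also $\Phi_1(y)=1-y/2$ and $\Phi_2(y)=1-y+3y^2/8$.

**Lemma 1.**

*(i) $\beta\le p\le\alpha\le q\le3\beta$ and $p+q\le4\beta$. If $J=3$, then $p=\beta$ and $q=3\beta$.*

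*(ii) $T\le\Phi_{(N-1)/2}(u)$, whatever the partisan's signals.*

*(iii) $A\ge\Lambda^m$.*

*(iv) Take a card with $h-1$ Blue rounds and flip each round independently with probability $\gamma\in(0,\frac12)$. Let $c$ be the probability that it becomes Blue, and let $y=4\gamma(1-\gamma)$. Then $1-2c$ equals $(1-2\gamma)\Phi_{n-1}(y)$ for odd $N$ and $\Phi_n(y)$ for even $N$. Moreover,*

$$\frac{4c(1-c)}{y}\ge\frac n{1+(h-1)y}.$$

*Proof.* (i) For $J=3$, $p=(1-\alpha)\alpha^2+\alpha(1-\alpha)^2=\beta$ and $\omega=2\beta$.

In general, code the $J$ signals of a round as $x_j=\pm1$, with average $\bar x$. Taking unconditional expectations, symmetry gives $1-2p=E[x_1\operatorname{sgn}\bar x]=E|\bar x|$. Jensen's inequality given the true result shows that $E|\bar x|\ge1-2\alpha$. Since $\bar x$ is the average of the means of all triples, $E|\bar x|$ is at most its three-judge value $1-2\beta$. So $\beta\le p\le\alpha$.

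Next, $(p+q)/2=\alpha+(1-2\alpha)\alpha'$, where $\alpha'$ is the error probability of the fair judges' majority with ties broken by a coin. That majority is the Bayes-optimal guess from their signals, so $0\le\alpha'\le\alpha$. Hence $2\alpha\le p+q\le4\beta$, and the bounds on $q$ follow.

(ii) By (i), the $N-1$ Bernoulli variables in $t_d$ have parameters in $[\beta,1-\beta]$. Each characteristic function therefore has modulus at most $(1-u\sin^2\phi)^{1/2}$ at $2\phi$. Fourier inversion gives the bound for every $t_d$.

(iii) Consider two fair judges. Independently across rounds, each disagrees with the partisan's signal with probability $2\beta$, and both do so with probability $\beta$. Their signals thus have correlation $\eta=(1-4\beta)/(2-4\beta)\in(0,1)$.

Expand the indicator $f$ of a Blue card in the orthonormal basis of products of standardised signals. The covariance of the two judges' indicators is

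$$\mathrm{Var}\,c(\tau)=\sum_{I\ne\emptyset}\eta^{|I|}\hat f(I)^2\le\eta\,C(1-C).$$

So $\beta E\ell=C(1-C)-\mathrm{Var}\,c(\tau)\ge(1-\eta)C(1-C)=\beta\Lambda$. Jensen's inequality gives $A\ge\Lambda^m$.

(iv) Pair the $h-1$ Blue rounds with $h-1$ Red rounds. The net change on these rounds is symmetric, and is zero with probability $\Phi_{h-1}(y)$ by Fourier inversion. For odd $N$, one Red round remains and breaks a tie. This gives both identities. Now use $4c(1-c)=1-(1-2c)^2$, $(1-2\gamma)^2=1-y$ and (A.1). ∎

Taking $\gamma=2\beta$ in (iv) gives $\Lambda\ge n/(1+(h-1)v)$ at deficit $1$. By monotonicity, it also gives $C\le\frac12$ at every deficit $k\ge1$.

## Appendix B. Full proof of Proposition 1

Let $s=(N-1)/2$, and evaluate $A$ and $\Lambda$ at $k=1$. By (1) and Lemma 1(ii),

$$\frac{S^*_{\rm Rds}}{S^*_{\rm Jgs}}\ge\frac{S^*_{\rm Rds}}{\hat S_{\rm Jgs}(1)}\ge\rho:=\frac A{\Phi_s(u)}.$$

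It suffices to prove the stated bounds for $\rho$. In particular, $\rho>1$ implies that deficit $1$ is protected.

Since $\beta<\frac14$,

$$\frac{v^2}u=16\beta\Big(1-3\beta+\frac{\beta^2}{1-\beta}\Big)\le16\beta\Big(1-\frac{8\beta}3\Big)\le\frac32 .$$

Cauchy–Schwarz gives $(1+sv)^2\le(1+su)(1+sv^2/u)$. With (A.1), this yields

$$(1+sv)\,\Phi_s(u)\le\sqrt{1+3s/2}.\tag{B.1}$$

### B.1 Odd numbers of rounds

Here $s=n-1=h-1$ and $\Lambda\ge n/(1+sv)\ge1$, so $A\ge n/(1+sv)$. By (B.1),

$$\rho\ge\frac n{\sqrt{1+3s/2}}\ge\sqrt{\frac{2n}3}=\sqrt{\frac{N+1}3}.$$

This exceeds $\rho_0=(9-\sqrt{34})/2$ when $N\ge7$.

For $N=5$, we have $\Phi_2(u)\le\Phi_2(2v^2/3)\le1-v^2/2$. The product $(1+2v)(1-v^2/2)$ is largest at $v=\frac23$, where it equals $49/27$. So $\rho\ge81/49>\rho_0$.

For $N=3$, direct calculation shows that

$$\ell=\begin{cases}2-5\beta+4\beta^2&\text{if the true score is 2–1 to either boxer},\\ 3\beta+4\beta^2&\text{if it is 3–0 to either boxer}.\end{cases}\tag{B.2}$$

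At deficit $1$ the second case has probability $\beta$. Hence

$$E\ell=2-7\beta+12\beta^2=1+(1-3\beta)(1-4\beta)>1.$$

So $A\ge(E\ell)^m\ge E\ell$, and

$$\rho\ge\frac{2-7\beta+12\beta^2}{1-2\beta+2\beta^2}=\rho_0+\frac{(12-2\rho_0)(\beta-\beta_0)^2}{1-2\beta+2\beta^2},\qquad\beta_0=\frac{8-\sqrt{34}}{10}\in\Big(0,\frac14\Big).$$

For sharpness, take $J=3$. At deficit $1$, $t_0=\Phi_1(u)$, so Lemma 1(ii) is attained. At deficit $2$ the first case of (B.2) has probability $3\beta$, which gives $A/k=(9\beta-20\beta^2)/2<1$. Thus $S^*_{\rm Jgs}=\hat S_{\rm Jgs}(1)$, and $S^*_{\rm Rds}/S^*_{\rm Jgs}=\rho_0$ at $\beta=\beta_0$.

### B.2 Even numbers of rounds

Here $n\ge2$, $m\le n$ and $\Lambda=(1-\Phi_n(v)^2)/v$. The function $\Phi_n^2$ is convex and equals $1$ at zero, so $\Lambda$ is nonincreasing in $v$. The standard inequality $\Phi_n(1)=\binom{2n}n4^{-n}\le(3n+1)^{-1/2}$ then gives $\Lambda\ge3n/(3n+1)$. Consequently

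$$\Lambda^j>e^{-1/3}>2^{-1/2}\qquad(0\le j\le n).\tag{B.3}$$

If $\beta\le\frac18$, then $v\le\frac34$. Since $\Phi_n(\frac34)\le\Phi_2(\frac34)=\frac{59}{128}<\frac12$, we get $\Lambda>1$ and so $\rho>1$.

If $\beta>\frac18$, then $u>\frac7{16}$. Since $s\ge\frac32$, Cauchy–Schwarz gives

$$\Phi_s(u)^2\le\Phi_1(\tfrac7{16})\,\Phi_2(\tfrac7{16})=\tfrac{25}{32}\cdot\tfrac{1299}{2048}<\tfrac12 .$$

With (B.3), again $\rho>1$.

Finally, (B.3) gives $A>\Lambda/\sqrt2$, and $\Lambda\ge n/(1+nv)\ge s/(1+sv)$. By (B.1), $\rho>s/\sqrt{2+3s}=(N-1)/\sqrt{6N+2}$. ∎

To see why $J$ must be limited, fix an even $N$ and evaluate $A$ and $T$ at $\alpha=\frac12$. As $m\to\infty$, $A=(1-\Phi_n(1)^2)^m\to0$ at every deficit. Meanwhile $p,q\to\frac12$, so $T$ has a positive limit. By continuity, $S^*_{\rm Rds}<S^*_{\rm Jgs}$ for large $m$ and $\alpha$ close enough to $\frac12$.

## Appendix C. Full proof of Proposition 2

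### C.1 Three rounds

Proposition 1 covers deficit $1$, so let $k=2$. The two cases of (B.2) have probabilities $3\beta$ and $1-3\beta$, so

$$E\ell=9\beta-20\beta^2,\qquad E[\ell(\ell-1)]=\beta(1-4\beta)(3-19\beta+44\beta^2)>0 .$$

Bernoulli's inequality gives $\ell^m\ge\ell+(m-1)\ell(\ell-1)$. Therefore $A\ge9\beta-20\beta^2$.

Put $\mu=(p+q)/2$, so that $p\le\mu\le2\beta<\frac12$. From $t_0=2p(1-p)$, $t_1=p+q-2pq$ and $t_2=2q(1-q)$, we obtain

$$t_0\le2\mu(1-\mu),\quad t_0+t_1=4\mu(1-\mu)-\omega(1-2\mu),\quad t_0+t_1+t_2=6\mu(1-\mu)-\tfrac12\omega^2 .$$

Hence $2T\le4\mu(1-\mu)\le8\beta-16\beta^2<9\beta-20\beta^2\le A$. By (1), deficit $2$ is protected.

### C.2 Exposed deficits with three judges

Fix $N$ and $k$, and let $\beta\to0$. A fair card is Blue with probability $\sim\binom rk(2\beta)^k$, and both are Blue with probability $\sim\binom rk\beta^k$. So $\omega A\sim2\binom rk(2^k-1)\beta^k$. Likewise,

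$$r\omega T\ge w_r-w_0\sim\binom rk(3^k-1)\beta^k .$$

It follows that

$$\limsup_{\beta\to0}\frac A{kT}\le\frac{2r(2^k-1)}{k(3^k-1)}<\frac{2r}{k(3/2)^k},$$

which proves the criterion in (b).

The criterion holds at $k=h$, $r=N$ for every $N\ge4$. For $h=3$, use $3(3/2)^3>10\ge2N$. For $h\ge4$, use $(3/2)^h>4$ and $N<2h$.

### C.3 Ten and twelve rounds

Here $r\le k+5$, so part (b) shows that every $k\ge4$ is exposed. Proposition 1 covers $k=1$. It remains to treat $k=2,3$.

In each round, both fair signals match the partisan's with probability $1-3\beta$, and each other pair of signals has probability $\beta$. Equivalently, each round is independently *open* with probability $4\beta$. In an open round the fair signals are independent coin tosses. In any other round they match the partisan's signal.

Suppose $i$ rounds seen for Red and $j$ rounds seen for Blue are open. Blue then needs $k+j$ of the open rounds. The fair cards split with probability

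$$H_{ij}=2\Pr\big(\mathrm{Bin}(i+j,\tfrac12)\ge k+j\big)\Pr\big(\mathrm{Bin}(i+j,\tfrac12)<k+j\big).$$

If $d'$ of the gifted rounds are open, Blue wins under majority rounds rule with probability

$$W_{ij}(d')=\Pr\big(\mathrm{Bin}(j+d',\tfrac34)+\mathrm{Bin}(i-d',\tfrac14)\ge k+j\big).$$

Both quantities vanish if $i<k$. For $i\ge k$, put $g_{ij}=\max_{1\le d'\le i}[W_{ij}(d')-W_{ij}(0)]/d'$.

With $d$ gifts in total, $E[d'\mid i,j]=di/r$. The conditional gain per gift is thus at most $ig_{ij}/r$. Averaging over $i$ and $j$ gives

$$\frac{\omega A}k-\omega T\ge\sum_{M=k}^N(4\beta)^M(1-4\beta)^{N-M}(G_M-F_M),\tag{C.1}$$

where, summing over $i+j=M$ with $k\le i\le r$ and $0\le j\le b$,

$$F_M=\sum\binom{r-1}{i-1}\binom bj g_{ij},\qquad G_M=\frac1k\sum\binom ri\binom bjH_{ij}.$$

These are finite sums of rational numbers and do not depend on $\alpha$. For example, when $N=12$ and $k=3$,

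$$F_4=35\cdot\tfrac{11}{64}+84\cdot\tfrac{13}{128},\qquad G_4=\tfrac13\big(70\cdot\tfrac{55}{128}+224\cdot\tfrac{15}{128}\big).$$

**Table C1.** The pairs $(F_M,G_M)$, with $F_M$ rounded up and $G_M$ rounded down.

| $M$ | $N=10,\ k=2$ | $N=10,\ k=3$ | $N=12,\ k=2$ | $N=12,\ k=3$ |
|---|---|---|---|---|
| 2 | 1.3, 2.8 | – | 1.5, 3.9 | – |
| 3 | 6.3, 11.5 | 2.1, 2.5 | 9.4, 20.2 | 2.9, 4.0 |
| 4 | 14.8, 25.6 | 8.1, 9.1 | 28.6, 57.4 | 14.6, 18.7 |
| 5 | 22.1, 36.0 | 15.0, 16.2 | 56.8, 106.6 | 36.4, 44.5 |
| 6 | 21.3, 33.8 | 16.4, 17.7 | 76.7, 139.0 | 56.5, 67.4 |
| 7 | 13.6, 21.3 | 11.3, 12.3 | 73.5, 130.4 | 58.9, 70.0 |
| 8 | 5.6, 8.7 | 4.9, 5.4 | 50.4, 88.2 | 42.9, 50.9 |
| 9 | 1.4, 2.1 | 1.2, 1.3 | 24.2, 42.1 | 21.3, 25.7 |
| 10 | 0.15, 0.23 | 0.13, 0.15 | 7.8, 13.5 | 7.0, 8.6 |
| 11 | – | – | 1.5, 2.6 | 1.4, 1.7 |
| 12 | – | – | 0.14, 0.23 | 0.13, 0.15 |

Every entry has $F_M<G_M$. So (C.1) is positive for every $\beta\in(0,\frac14)$, and $A>kT$. ∎

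## Appendix D. Full proof of Proposition 3

### D.1 Estimates for Bernoulli sums

A *Bernoulli sum* is an integer plus a sum of independent Bernoulli variables. This includes differences of binomials. Its distribution is unimodal, and every mode lies between the floor and the ceiling of its mean (Darroch, 1964). The next lemma records the usual tilting estimates. Write $y_+=\max\{y,0\}$.

**Lemma 2.** *Let $X$ be a Bernoulli sum with variance $V$, let $\psi(\theta)=\log Ee^{\theta X}$, and let $j$ be an integer.*

*(i) For every $\theta$, $\Pr(X=j)$ is at most an absolute constant times $e^{\psi(\theta)-\theta j}(1+\psi''(\theta))^{-1/2}$. If $\psi'(\theta)=j$, it is also at least a positive absolute constant times this quantity.*

*(ii) Suppose that $V\to\infty$, $\Omega\to\infty$, $j-EX=o(V)$ and $(j-EX)^2/V=O(\Omega)$. Then*

$$\sqrt V\Pr(X=j)=e^{-(j-EX)^2/(2V)+o(\Omega)},\qquad\Pr(X\ge j)=e^{-(j-EX)_+^2/(2V)+o(\Omega)},$$

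*and symmetrically for lower tails.*

*Proof.* The largest point probability of a Bernoulli sum is of order $(1+V)^{-1/2}$. The lower bound follows from Chebyshev's inequality. The upper bound follows from Fourier inversion, since the characteristic function has modulus at most $e^{-2V\sin^2\phi}$ at $2\phi$.

Weighting the law by $e^{\theta X-\psi(\theta)}$ gives another Bernoulli sum, with mean $\psi'(\theta)$ and variance $\psi''(\theta)$. If that mean is $j$, then $j$ is its mode. This proves (i).

For (ii), the inequality $|\psi'''|\le\psi''$ gives $\psi''(\theta)\sim V$ as $\theta\to0$. The solution of $\psi'(\theta)=j$ therefore tends to zero, and

$$\psi(\theta)-\theta j=-(1+o(1))(j-EX)^2/(2V).$$

Now (i) gives the point estimate. For the tail, the upper bound is Chernoff's inequality. The lower bound follows by summing the point estimate over $\lceil\sqrt V\rceil$ consecutive integers starting at $\max\{j,\lceil EX\rceil\}$. ∎

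To prove protection, take any sequence $(N,k,\alpha)$ in the stated range with $N\to\infty$. It suffices to find a subsequence on which $A>kT$, so we may pass to subsequences freely.

A fair card gives Blue $b+Y$ rounds, where $Y=\mathrm{Bin}(r,2\beta)-\mathrm{Bin}(b,2\beta)$. This variable has mean in $[0,k]$ and variance of order $N\beta$.

If $k^2=o(N\beta)$, the central limit theorem gives $C\to\frac12$. Lemma 1 then gives $\liminf A\ge1$ and $kT=O(k/\sqrt{N\beta})\to0$. In proving protection, we may therefore assume that

$$N\beta=O(k^2).\tag{D.1}$$

### D.2 Three judges

The claim about exposed deficits follows from Proposition 2(b). Indeed $2r\le N+2k$, and $k\to\infty$ in that range, so $2k=o(k(3/2)^k)$.

Now suppose $k(3/2)^k\le(1-\varepsilon)N$. Then $k\le\log_{3/2}N$ and $r\sim b\sim N/2$. Put $\lambda=r\beta$, which is $O(\log^2N)$ by (D.1). Since $C\le\frac12$ and $\omega=2\beta$, Lemma 1(iii) gives

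$$A\ge C/(4\beta),\qquad\text{that is,}\qquad\omega A\ge C/2.\tag{D.2}$$

**Case 1: $\lambda\ge0.32k$.** Both $N\beta^2$ and $k\beta$ tend to zero. So for $Y$, the function $\psi$ and its first two derivatives differ by $o(1)$ from those of $4\lambda(\cosh\theta-1)$, uniformly on $[0,1]$. The equation $\psi'(\theta)=k$ therefore has a solution in $[0,1]$. At that solution, $\psi''(\theta)=O(\lambda)$ and

$$\psi(\theta)-\theta k\ge2\lambda\theta^2-\theta k-o(1)\ge-\frac{k^2}{8\lambda}-o(1)\ge-0.391k-o(1).$$

Since $0.391/\log(3/2)<0.97$, Lemma 2(i) gives $C\ge\Pr(Y=k)\ge N^{-0.97}$ eventually. By (D.2), $A\ge N^{0.02}>k\ge kT$ eventually.

**Case 2: $\lambda<0.32k$ and $k$ is constant.** A union bound gives $T\le(3\lambda)^{k-1}$. Also $C\ge\binom rk(2\beta)^k(1-2\beta)^{N-k}$, which is of order $\lambda^k$. By (D.2), $A/(kT)$ is at least of order $\lambda/\beta=r$, which tends to infinity.

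**Case 3: $\lambda<0.32k$ and $k\to\infty$.** For $d\le r-2$,

$$t_{d+1}-t_d=\omega\,[\Pr(X'=k-2)-\Pr(X'=k-1)],$$

where $X'=\mathrm{Bin}(d,3\beta)+\mathrm{Bin}(r-d-2,\beta)-\mathrm{Bin}(b,\beta)$. Eventually $EX'\le3\lambda\le k-2$. Darroch's theorem then shows that $t_d$ is nondecreasing, so $\omega T\le w_r/r$.

Put

$$a_i=\Pr(\mathrm{Bin}(r,2\beta)=k+i)\Pr(\mathrm{Bin}(b,2\beta)=i),\qquad Z=\sum_{i\ge0}a_i(3/4)^i .$$

Note that $\sum_i a_i=\Pr(Y=k)\le C$. Since $r-k\ge b$ and $(1-3\beta)(1-\beta)\le(1-2\beta)^2$,

$$\Pr(D_r=k)=\sum_ia_i\frac{(3/2)^{k+i}}{2^i}\Big(\frac{1-3\beta}{1-2\beta}\Big)^{r-k-i}\Big(\frac{1-\beta}{1-2\beta}\Big)^{b-i}\le(3/2)^kZ.$$

Comparing consecutive binomial terms gives $\Pr(D_r=j+1)\le\zeta\Pr(D_r=j)$ for $j\ge k$, where $\zeta=3\lambda/(k(1-3\beta))$. Eventually $\zeta\le0.97$, so

$$k\omega T\le\frac{k(3/2)^k}r\cdot\frac Z{1-\zeta}\le(2-2\varepsilon+o(1))\frac Z{1-\zeta}.\tag{D.3}$$

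Suppose first that $\lambda/k$ has a positive limit. For each fixed $i$, $a_{i+1}/a_i\sim4\lambda^2/(k(i+1))\to\infty$, so $a_i=o(C)$. Hence $Z=o(C)$, and (D.2) and (D.3) give $kT=o(A)$.

Suppose instead that $\lambda=o(k)$, so that $\zeta\to0$. Condition on the event counted by $a_i$ for one fair judge, with $i\le k/2$. That judge's card is Blue. Among the rounds the partisan saw for Red, the other fair judge gives Blue

$$\mathrm{Bin}(k+i,\tfrac12)+\mathrm{Bin}\big(r-k-i,\beta/(1-2\beta)\big).$$

This has mean at most $(\frac34+o(1))k$. By Chebyshev's inequality, it is below $k$ with probability $1-o(1)$, uniformly in $i$, and the second card is then not Blue.

Either fair judge can play the first role, so $\omega A\ge(2-o(1))\sum_{i\le k/2}a_i$. With (D.2),

$$Z\le\sum_{i\le k/2}a_i+(3/4)^{k/2}C\le(\tfrac12+o(1))\,\omega A .$$

Now (D.3) gives $kT\le(1-\varepsilon+o(1))A$. This proves part (a).

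### D.3 Five or more judges

Put

$$V=N\beta,\qquad z=k^2/V,\qquad\delta=r\omega/k,\qquad L=\frac m{2m-1}\log N,\qquad\Omega=z+L .$$

When $k=o(N)$, we have $\beta^m\sim\delta k/\big(N\binom{2m-1}m\big)$. The definition of $K$ then gives

$$\tfrac12z\,\Gamma\delta^{1/m}\sim(k/K)^{2-1/m}L.\tag{D.4}$$

**The two exponents.** Assume for this step that $\beta\to0$ and $k=o(V)$. Blue truly wins $b+X$ rounds, where $X=\mathrm{Bin}(r,\alpha)-\mathrm{Bin}(b,\alpha)$ has mean $o(k)$ and variance $V$. Write $c_j$ for $c(\tau)$ when $X=j$.

Given $X=j=O(k+\sqrt V)$, the variable $Y$ has mean $j+o(k+\sqrt V)$ and variance $V$. Lemma 2(ii) holds along every sequence, and hence uniformly. It gives

$$\Pr(X=j)\,[c_j(1-c_j)]^m=V^{-1/2}\exp\Big(-\frac{j^2+m(k-j)^2}{2V}+o(\Omega)\Big).$$

The numerator in the exponent has minimum $mk^2/(m+1)$, at $j=mk/(m+1)$. Summing over the integers within $\sqrt V$ of that point bounds $\omega A$ from below. For an upper bound, sum over $0\le j\le k$. The other terms total at most $c_0^m+\Pr(X>k)\le e^{-z/2+o(\Omega)}$. Thus

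$$\log(\omega A)=-\frac m{m+1}\cdot\frac z2+o(\Omega).$$

Since $m\ge2$, we have $\omega=o(\beta)$, so $p\sim q\sim\alpha$ by Lemma 1(i). The sums defining $t_d$ and $w_d$ therefore have mean $d\omega+o(k)$ and variance $\sim V$. Apply Lemma 2(ii) when $d\omega\le k$, and use $t_d=O(V^{-1/2})$ otherwise. This gives $kT\le e^{-(1-\delta)_+^2z/2+o(\Omega)}$, so

$$\log\frac A{kT}\ge\log\frac1\omega-\frac z2\Big[\frac m{m+1}-(1-\delta)_+^2\Big]+o(\Omega).\tag{D.5}$$

Equality holds in (D.5) if $\delta\in(0,1]$ is fixed and $L=O(z)$. In that case $w_r=e^{-(1-\delta)^2z/2+o(z)}$ and $w_0=e^{-z/2+o(z)}=o(w_r)$, while $kT\ge(w_r-w_0)/\delta$.

**Exposed deficits.** First let $(1+\varepsilon)K\le k\le N^{2/3}$. Choose $\alpha$ so that $\delta$ is a maximiser in the definition of $\Gamma$. Then $\beta$ is of order $(k/N)^{1/m}$, so $\beta\to0$ and $k=o(V)$.

By (D.4), $Q=\frac12z\Gamma\delta^{1/m}$ is eventually at least $(1+\varepsilon)L$. Also $\log(1/\omega)=\log(N/k)+O(1)\le L+o(L)$. The equality case of (D.5) gives

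$$\log\frac A{kT}\le L-Q+o(Q)\to-\infty .$$

Now let $k>N^{2/3}$, and evaluate $A$ and $T$ at $\alpha=\frac12$. There $A\le1$, $p=(1-\omega)/2$, and $\omega$ is a constant in $(0,\frac38]$. Take $d=2k-2\le r$. Then

$$ED_0=k-k\omega+O(1),\qquad ED_d=k+k\omega+O(1),$$

and both variances are at most $N/4$. By Chebyshev's inequality, $w_d-w_0\to1$. So $kT\ge(1-o(1))/(2\omega)>1\ge A$ for large $N$. By continuity, $kT>A$ also holds for some $\alpha<\frac12$.

**Protected deficits.** Let $k\le(1-\varepsilon)K$. Since $K=N^{(m-1)/(2m-1)+o(1)}$, (D.1) gives

$$\beta\le N^{-1/(2m-1)+o(1)}.\tag{D.6}$$

*Case 1: $k\beta^{m-1}/\log N$ is bounded away from zero.* Then $\beta$ is at least of order $(\log N/K)^{1/(m-1)}$, which is of order $(\log N/N)^{1/(2m-1)}$. It follows that $k=o(V)$ and $z=O(L)$. With (D.6), it also follows that $\log(1/\omega)\sim L$.

The bracket in (D.5) is at most $\Gamma\delta^{1/m}$ for every $\delta>0$. So (D.4) and (D.5) give

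$$\log\frac A{kT}\ge L-(1-\varepsilon)L+o(L)\to\infty .$$

*Case 2: $k\beta^{m-1}=o(\log N)$.* Let $X^*=\mathrm{Bin}(r-1,\alpha)-\mathrm{Bin}(b,\alpha)$, and let $\theta$ be the tilt that moves its mean to $k-1$. The sum defining $t_d$ is obtained from $X^*$ by changing each parameter $\alpha$ to $p$ or $q$, a change of at most $\omega$. Each change increases $\psi(\theta)$ by at most

$$\frac{\omega\,|e^{\pm\theta}-1|}{1+\alpha(e^{\pm\theta}-1)},$$

where the sign is that of the summand.

This expression is $\omega/\beta$ times the distance by which the tilt moves that summand's mean in $X^*$. All those means move in the same direction, by a total of $|k-1-EX^*|\le k$. So $\psi(\theta)$ increases by at most $k\omega/\beta=o(\log N)$.

Each change also alters the summand's odds by a factor $1+o(1)$, so $\psi''(\theta)$ changes by a factor $1+o(1)$. Applying both halves of Lemma 2(i) gives

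$$T\le N^{o(1)}\Pr(X^*=k-1).$$

Blue truly wins exactly $h-1$ rounds with probability at least $(1-\alpha)\Pr(X^*=k-1)$. On that event, Lemma 1(iv) with $\gamma=\alpha$, together with (D.6), gives

$$\ell\ge\frac n{1+4n\beta}\ge N^{1/(2m-1)-o(1)}.$$

Therefore

$$\frac A{kT}\ge\frac{N^{m/(2m-1)-o(1)}}K=N^{1/(2m-1)-o(1)}\to\infty .$$

This proves part (b). ∎
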